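\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\full}{s_{\mathrm f}}

\begin{document}
\title{Alignment Chains in Topological Interference Management with Alternating Connectivity and Steady Interference Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
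\maketitle

\begin{abstract}
Wired interference networks over a finite field $\F_q$ with alternating connectivity are studied. Gherekhloo, Chaaban and Sezgin found the sum-capacity of a three user network with seven states, in none of which a receiver hears two interferers. We find the exact capacity region, for every $q$ and arbitrary probabilities, on the 54 states (out of 64) in which at most one receiver hears two interferers. The transmitters know only the connectivity. The coefficients may vary arbitrarily, except that two interferers heard together keep a fixed, unknown ratio. This is no restriction for the seven states, for constant coefficients, or for $q=2$. If in addition the direct links fade uniformly and $q\ge3$, we obtain the region on 63 states, and perfect channel knowledge does not enlarge it. If all links fade uniformly, the cross coefficients are known and $q\ge4$, we obtain it on all 64 states. Versions of these results are proved for any number of users whose cross links lie on one cycle. The upper bound splits the entropies of an arbitrary code into weights of alignment chains.
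\end{abstract}

\section{Introduction}
How much interference a network can remove depends on the channel state information at the transmitters (CSIT). Since accurate CSIT is costly, weaker forms have been studied, among them delayed CSIT \cite{MAT} and CSIT of alternating quality \cite{Tandon}. For two users with binary fading, capacity regions under several such assumptions were found in \cite{Vahid}.

In topological interference management (TIM), introduced by Jafar \cite{Jafar}, the transmitters learn only which links are present. The coefficients are constant in \cite{Jafar} and time-varying in \cite{NA}, but the topology is fixed in both. Sun, Geng and Jafar \cite{SGJ} let the topology alternate. They found the sum-capacity for two users, solved two examples with three users and two states, and left the general three user problem open. Coding across topologies was later used in other settings \cite{LKA,YW}.

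The closest work is that of Gherekhloo, Chaaban and Sezgin. In \cite{GCS1} they treated the 27 three user states in which every receiver hears at most one interferer. For equal probabilities, the sum-capacity is $2+1/9$ field symbols per channel use. In \cite{GCS2} they allowed arbitrary probabilities on seven of these states, $A,\dots,G$, and obtained the sum-capacity
\begin{equation}\label{eq:old}
2+\min\{\lambda_A/2,\lambda_B/2,\lambda_C,\lambda_D,\lambda_E,\lambda_F,\lambda_G\}
\end{equation}
over fields with $q>2$ elements. Two interfering signals never meet at a receiver in these states, so there is nothing to align.

In this work, we determine whole capacity regions, exactly and over a fixed field, and we admit receivers with two interferers. The answer then depends on how the coefficients vary. We distinguish three models:
\begin{itemize}
\item (M1) Topological CSIT and arbitrary coefficients with \emph{steady ratios}: the ratio of the two interfering coefficients at a receiver is the same whenever both links are present.
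\item (M2) As (M1), but the direct coefficients fade uniformly.
\item (M3) All coefficients fade uniformly, and the current cross coefficients are known to all nodes.
\end{itemize}
Model (M1) contains the setting of \cite{GCS1,GCS2}, where no ratio arises. It also contains constant coefficients on links which switch on and off, and every network over $\F_2$. Table~\ref{tab} lists the results for three users. The theorems cover $K$ users whose cross links lie on one cycle. Under (M1), the ten remaining three user states stay open. The condition of steady ratios cannot be dropped from our theorem for (M1), as Remark~\ref{rem} shows.

\begin{table}[h]
\centering
\caption{Three users with arbitrary state probabilities.}\label{tab}
\begin{tabular}{llllc}
\toprule
 & Result & CSIT & Field & States\\
\midrule
\cite{GCS2} & sum-capacity & topology & $q\ge3$ & 7\\
Theorem~\ref{th1}, (M1) & capacity region & topology & any $q$ & 54\\
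Theorem~\ref{th2}, (M2) & capacity region & topology & $q\ge3$ & 63\\
Theorem~\ref{th2}, (M3) & capacity region & cross coefficients & $q\ge4$ & 64\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The scheme combines rate splitting \cite{HK} with the alignment chains, or paths, of the three user MIMO channel \cite{WGJ,BCT}. For a single fully connected state, alignment through varying direct links and unchanged cross links is due to \cite{JafarBlind}, and the finite field capacity region with fast fading and perfect CSIT is in \cite{NGJV}. Independent copies of the interference appear in the converse of \cite{TT}. Our main tool, Lemma~\ref{lem:weights}, is an entropy counterpart of the interval decomposition of a zigzag of linear maps, and it uses the ordering of end points from that theory \cite{CdS}. It applies to nonlinear codes and replaces the choice of a separate genie for each bound.

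\section{System Model}
Consider $K\ge3$ transmitters (Tx) and $K$ receivers (Rx), and put $N=2K$. The possible cross links form one cycle through all $N$ nodes. We number the nodes modulo $N$ along this cycle, so that transmitters are even and receivers are odd, and write $\equiv$ for congruence modulo $N$. User $j$ sends a uniform message $W_j$ from node $t_j$ to node $r_j\not\equiv t_j\pm1$. The messages are independent of each other and of the channel. For $K=3$ this is the general interference network, with
\[
(\text{Tx\,1},\text{Rx\,3},\text{Tx\,2},\text{Rx\,1},\text{Tx\,3},\text{Rx\,2})=(0,1,2,3,4,5).
\]
In channel use $k=1,\dots,n$, Rx\,$j$ observes
\begin{equation}\label{eq:channel}
Y_j(k)=d_j(k)X_{t_j}(k)+Z_{r_j}(k),\qquad
Z_r(k)=h_{r,r-1}(k)X_{r-1}(k)+h_{r,r+1}(k)X_{r+1}(k),
\end{equation}
over $\F_q$, where $d_j(k)\ne0$. Inputs and interference are thus indexed by nodes. Rates and entropies are measured in units of $\log q$.

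The \emph{state} is the set of cross links with nonzero coefficient. States are i.i.d.\ with probabilities $\lambda_s$ and support $\cS$. For $\cA\subseteq\cS$, let $\lambda_\cA=\sum_{s\in\cA}\lambda_s$, and let $n_\cA$ be the number of channel uses with state in $\cA$. The vector $\X_{t,\cA}$ agrees with $\X_t=(X_t(1),\dots,X_t(n))$ in these channel uses and is zero elsewhere. The same notation is used for other signals.

All nodes know the current state, and each receiver knows its own coefficients. The cross coefficients have \emph{steady ratios} if for every receiver $r$ there is $g_r\in\F_q^*$ such that $h_{r,r-1}(k)=g_rh_{r,r+1}(k)$ whenever both are nonzero. Under (M1), the error probability is averaged over messages and states, and maximized over all ways of assigning coefficients with steady ratios to the state sequences. In particular, the code does not depend on $g_r$. Under (M2), only the cross coefficients are chosen in this way, while the $d_j(k)$ are i.i.d.\ uniform on $\F_q^*$ and independent of everything else. Under (M3), given the states, the coefficients of all present links are i.i.d.\ uniform on $\F_q^*$, and all nodes know the current cross coefficients. The capacity region is the closure of the set of rates achievable with vanishing error probability.

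We unroll the cycle onto $\ZZ$: the integer $x$ stands for node $x\bmod N$, and a state becomes a periodic set of links $\{x,x+1\}$. Its connected components are called \emph{segments}. The state $\full$ with all cross links present has the single segment $\ZZ$. In any other state, a segment has at most $N$ nodes. A state is \emph{regular} if every segment which contains both a transmitter node and a receiver node of the same user has at most two transmitter nodes. Note that $\full$ is not regular.

For $K=3$, a segment with three transmitter nodes always contains both ends of a user. Hence a state is regular exactly when at most one receiver hears two interferers, and there are $3^3+3\cdot3^2=54$ such states. Another example is the linear Wyner network, in which Tx\,$j$ can interfere only at Rx\,$(j\pm1)$. For odd $K$, its links lie on the cycle obtained by reading user indices modulo $K$. For even $K$, one first adds an isolated user. All its states are regular, since the transmitters and the receivers of a segment have user indices of opposite parity.

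\section{Joint encoding along alignment chains}\label{sec:chains}
To see the idea, take three users and two equiprobable states $s,s'$. In both, Rx\,1 hears Tx\,2 and Tx\,3. The only other cross link is from Tx\,2 to Rx\,3 in $s$, and from Tx\,3 to Rx\,2 in $s'$. Let Tx\,2 and Tx\,3 each repeat one symbol in both states, and let Tx\,1 send only in $s$. Then Rx\,2 obtains its symbol in $s$, and Rx\,3 in $s'$. With steady ratios, Rx\,1 sees the same interference twice, up to a known factor, and removes it without decoding either interfering symbol. This achieves $(\frac12,\frac12,\frac12)$. The following notions generalize this scheme.

\begin{itemize}
\item A \emph{chain} $\Gamma$ is a finite interval of $\ZZ$ which contains a transmitter node, or $\ZZ$ itself. Each transmitter node $t\in\Gamma$ carries a symbol $u_t$. Each receiver node $r\in\Gamma$ stands for the single unknown $u_r=g_ru_{r-1}+u_{r+1}$, where $u_t=0$ outside $\Gamma$. The example uses the chains $[1,5]$ and $\{0\}$.

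\item A \emph{piece} of $\Gamma$ in state $s$ is a nonempty intersection $J$ of $\Gamma$ with a segment of $s$ such that

(P1) every link of $s$ which leaves a transmitter node of $J$ ends in $J$;

(P2) every neighbour in $\Gamma$ of a receiver node of $J$ lies in $J$.

Suppose the present links into $r$ from $r-1$ and $r+1$ have coefficients $g_r$ and $1$, and let each transmitter node $t\in J$ add $u_t$ to its input. By (P1), only receiver nodes $r\in J$ are disturbed, and by (P2) each of them gets exactly $u_r$. Thus Rx\,$j$ observes
\begin{equation}\label{eq:form}
d_j\sum_{t\in J,\ t\equiv t_j}u_t+\sum_{r\in J,\ r\equiv r_j}u_r .
\end{equation}

\item Nodes congruent to $t_j$ or $r_j$ are called \emph{$j$-nodes}. A node of $\Gamma$ is \emph{visible} in $\cA$ if it lies in a piece of $\Gamma$ in some state of $\cA$. The set of $j$-nodes of such a piece is a \emph{trace} in $\cA$. A transmitter node $t\equiv t_j$ is \emph{resolved} in $\cA$ if $\{t\}$ is a trace in $\cA$, or if $\{t,r\}$ and $\{r\}$ are both traces in $\cA$ for some receiver node $r$.
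\end{itemize}
We need three counts, which for $\Gamma=\ZZ$ are taken over one period:
\begin{align*}
\tau_j(\Gamma)&=\#\{t\in\Gamma: t\equiv t_j\},\\
\kappa_j(\Gamma,\cA)&=\#\{j\text{-nodes of }\Gamma\text{ not visible in }\cA\},\\
\kappa_j^\star(\Gamma,\cA)&=\#\{t\in\Gamma:t\equiv t_j,\ t\text{ not resolved in }\cA\}
+\#\{r\in\Gamma:r\equiv r_j,\ r\text{ not visible in }\cA\}.
\end{align*}
The count $\kappa_j^\star$ is used only for sets of regular states. In a regular state a trace has at most one node of each kind, and traces with two nodes are easy to describe.

\begin{lemma}\label{lem:trace}
Let a piece of $\Gamma$ in a regular state have trace $\{t,r\}$. Then $r=t+3\sigma$ for a sign $\sigma\in\{+1,-1\}$, and $r$ is an end of $\Gamma$. Moreover, $\{r\}$ is a trace in $\cA$ if and only if some state of $\cA$ contains the link $\{t+2\sigma,r\}$ but not the link $\{t+\sigma,t+2\sigma\}$.
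\end{lemma}
\begin{proof}
The piece has at most two transmitter nodes and $r\ne t\pm1$. Hence $r=t+3\sigma$, and $r+\sigma$ is not in the piece. By (P2), $r+\sigma\notin\Gamma$. Again by (P2), every piece through $r$ contains $t+2\sigma$, and it contains $t$ if it contains $t+\sigma$. So only $\{t+2\sigma,r\}$ can be a piece with trace $\{r\}$. It is a piece exactly in the states described.
\end{proof}

\section{Main Result}
Let $\cG$ consist of $\ZZ$ and the chains with fewer than $3N$ nodes, taken up to shifts by multiples of $N$. Thus $|\cG|\le3N^2$. Let $\cP$ be the polytope of all $(R_1,\dots,R_K)\ge0$ for which there are weights $m_\Gamma\ge0$ such that, for all $j$ and all $\cA\subseteq\cS$,
\begin{equation}\label{eq:region}
R_j\le\sum_{\Gamma\in\cG}m_\Gamma\,\tau_j(\Gamma),\qquad
\sum_{\Gamma\in\cG}m_\Gamma\,\kappa_j(\Gamma,\cA)\le1-\lambda_\cA .
\end{equation}
Let $\cP^\star$ be defined in the same way with $\kappa_j^\star$ in place of $\kappa_j$. Neither polytope depends on $q$.

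\begin{theorem}\label{th1}
If all states in $\cS$ are regular, then the capacity region under (M1) is $\cP^\star$, for every finite field.
\end{theorem}

\begin{theorem}\label{th2}
For any $\cS$, any finite field and any law of the coefficients of the present links, the capacity region is contained in $\cP$, even if all nodes know all coefficients in advance. It equals $\cP$ under (M2) if $q\ge3$ and $\full\notin\cS$. It equals $\cP$ under (M3) if $q\ge4$.
\end{theorem}

The setting of \cite{GCS1,GCS2} is the case in which no chain with two transmitter nodes is used.

\begin{corollary}
Suppose no receiver hears two interferers in any state of $\cS$. Then the capacity region is $\cP=\cP^\star$ for every field and arbitrarily varying coefficients, with topological as well as perfect CSIT. Only the $4K$ chains with one transmitter node can have positive weight.
\end{corollary}
Indeed, the condition on ratios is then void. Every segment has at most one transmitter node, so no trace has two nodes and $\kappa_j^\star=\kappa_j$. By (P2), a receiver node with both neighbours in $\Gamma$ is never visible, and \eqref{eq:region} with $\cA=\cS$ forces $m_\Gamma=0$. For the seven states of \cite{GCS2}, this is the full region whose largest sum-rate is \eqref{eq:old}.

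We prove the two theorems together, starting with the scheme.

\subsection*{Achievability:}
Fix weights which satisfy \eqref{eq:region}, with $\kappa_j^\star$ in the case of (M1), and fix $0<\delta<1$.

\emph{1) Normalization.} Under (M1) and (M2), receiver $r$ scales each output so that its present links from $r-1$ and $r+1$ have coefficients $g_r$ and $1$. Under (M3), inputs can be scaled as well. In a state other than $\full$, the present cross links form paths, so all their coefficients can be made $1$. In $\full$ we do this along the path $0,1,\dots,N-1$. The remaining link $\{-1,0\}$ then has a coefficient $\theta$ which is uniform on $\F_q^*$. We put $g_r=1$ under (M3).

From now on $d_j$ is the scaled direct coefficient. Under (M2) and (M3) it is still i.i.d.\ uniform and independent of the states and of $\theta$. The \emph{class} of a channel use at Rx\,$j$ is $(s,d_j)$, or $(\full,\theta,d_j)$ in state $\full$. Let $\cC$ be the set of classes and $C=|\cC|$. For $\cT\subseteq\cC$, let $n_\cT$ be the number of channel uses with class in $\cT$.

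\emph{2) Encoding.} Take $\lfloor(1-\delta)nm_\Gamma\rfloor$ copies of each finite chain $\Gamma\in\cG$. Take also $\lfloor(1-\delta)nm_\ZZ/(q-1)\rfloor$ copies of $\ZZ$, with nodes and pieces identified modulo $N(q-1)$. Every copy has its own symbols, so Tx\,$j$ has at least $(1-\delta)nR_j-O(1)$ symbols.

For every channel use, every state and every piece $J$ of a copy in that state, draw an independent uniform $\alpha\in\F_q$ as part of the code. If that state occurs, each transmitter node $t\in J$ adds $\alpha u_t$ to its input. In state $\full$ it adds $\alpha f_\theta(t)u_t$ instead, where $f_\theta(x)=\theta^{-\lfloor x/N\rfloor}$. Along every link, the coefficient times $f_\theta(t)$ equals $f_\theta(r)$. Hence \eqref{eq:form} holds in $\full$ with $f_\theta(x)u_x$ in place of $u_x$.

Rx\,$j$ treats the values $u_x$ at all $j$-nodes of all copies as free unknowns. Let $\Lambda_c$ be the span of the linear forms \eqref{eq:form} of all pieces in class $c$. For a fixed class sequence, the $n$ received forms are independent, and each is uniform on its $\Lambda_c$. Let $E_c$ be the common kernel of $\Lambda_c$, and let $E_\cT=\bigcap_{c\in\cT}E_c$, with $E_\emptyset$ the whole space.

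\emph{3) Counting dimensions under (M1).} Let $\cA$ be the set of states which appear in $\cT$. A vector of $E_\cT$ vanishes at all resolved transmitter nodes. If it also vanishes at the other transmitter nodes, it vanishes at all visible receiver nodes. It is therefore determined by its values at the nodes counted by $\kappa_j^\star$, and \eqref{eq:region} gives
\begin{equation}\label{eq:dim1}
\dim E_\cT\le(1-\delta)n(1-\lambda_\cA).
\end{equation}
Note that $n_{\cC\setminus\cT}\ge n-n_\cA$, whatever the direct coefficients are.

\emph{4) Counting dimensions under (M2) and (M3).} Let $\pi$ be the law of the class. We claim that
\begin{equation}\label{eq:dim2}
\Phi(\cT):=\dim E_\cT-(1-\delta)n\,\pi(\cC\setminus\cT)\le0\qquad\text{for all }\cT\subseteq\cC .
\end{equation}
The function $\Phi$ is supermodular, so the union $\cT^*$ of its maximizers is a maximizer. Multiplying all direct coefficients by $\eta\in\F_q^*$ preserves $\pi$ and only rescales the unknowns at transmitter nodes. It thus maps $\cT^*$ to a maximizer, and hence to itself. Since $q\ge3$, every form \eqref{eq:form} of $\cT^*$ occurs with two values of $d_j$. So the span $\sum_{c\in\cT^*}\Lambda_c$ is generated by the two sums in \eqref{eq:form} taken separately. In a state other than $\full$, these are just the coordinates $u_x$ of the visible $j$-nodes.

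Now rescale each $u_x$ by $f_\eta(x)$. This preserves the span of those coordinates and turns the sums for $\theta$ into the sums for $\eta\theta$. So $\cT^*$ is also invariant under $\theta\mapsto\eta\theta$, and it consists of all classes of some set $\cA$ of states. If $\full\in\cA$, then $q\ge4$, and a copy has at most $q-1$ nodes in each residue class modulo $N$. Their exponents in $f_\theta$ are consecutive. By Vandermonde's determinant, the sums for the $q-1$ values of $\theta$ span all their coordinates. Thus $E_{\cT^*}$ vanishes at every $j$-node visible in $\cA$, and \eqref{eq:region} gives $\Phi(\cT^*)\le0$. This proves \eqref{eq:dim2}.

\emph{5) Choosing one code.} Call a class sequence \emph{good} if
\begin{equation}\label{eq:good}
\dim E_\cT\le n_{\cC\setminus\cT}-\gamma n\qquad\text{whenever }E_\cT\ne0 .
\end{equation}
This is Rado's condition \cite{Rado} with some slack. By \eqref{eq:dim1}, \eqref{eq:dim2} and the law of large numbers, there is a $\gamma>0$ for which the sequences of all receivers are good with probability tending to one. Under (M1) this holds for all coefficients at once.

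Fix an integer $\ell$ with $q^{\gamma\ell}>C$, put $D=2^CC\ell$, and fix a good sequence. For vectors $v_1,\dots,v_\ell$, define $U_i=\operatorname{span}(v_1,\dots,v_{i-1})$ and $\cT_i=\{c:v_i\in E_c+U_i\}$. We have
\[
\dim\bigcap_{c\in\cT}(E_c+U_i)\le\dim E_\cT+C\ell ,
\]
since this space maps to $\bigoplus_{c\in\cT}(E_c+U_i)/E_c$ with kernel $E_\cT$. In particular, the choices of $v_i$ with $E_{\cT_i}=0$ span at most $D$ dimensions. If the kernel of the received forms has dimension above $D$, it therefore contains a tuple with $E_{\cT_i}\ne0$ for all $i$.

A uniform form of $\Lambda_c$, conditioned to vanish on $U_i$, vanishes at $v_i$ with probability $1/q$ if $c\notin\cT_i$. So a given tuple lies in the kernel with probability $\prod_iq^{-n_{\cC\setminus\cT_i}}$. Summing over $\cT_i$ and $v_i$ and using \eqref{eq:good}, the kernel has dimension above $D$ with probability at most
\[
\bigl(2^Cq^{C\ell-\gamma n}\bigr)^\ell=o(C^{-n}).
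\]
There are at most $C^n$ class sequences per receiver. Hence, for large $n$, one choice of the numbers $\alpha$ gives kernels of dimension at most $D$ for all receivers and all good sequences.

\emph{6) Decoding.} The remaining ambiguity is removed by a standard quadratic check, as in manipulation detection \cite{AMD}. Let $e=\lfloor\sqrt n\rfloor$. Tx\,$j$ writes its message as two vectors $a,b$ of equal length over $\F_{q^e}$ and fills its symbols with $(a,b,\langle a,b\rangle)$, padded with zeros. This costs $O(\sqrt n)$ symbols. Adding a fixed $(a',b',c')\ne0$ gives a word of the same form only if
\[
\langle a,b'\rangle+\langle a',b\rangle+\langle a',b'\rangle=c',
\]
which has probability at most $q^{-e}$. The kernel has at most $q^D$ vectors and does not depend on the messages. So, for every good sequence, a wrong message is consistent with $\Y_j$ with probability at most $q^{D-e}\to0$. Letting $\delta\to0$ completes the achievability.

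\subsection*{Upper bound:}
We extract weights from an arbitrary code. The first lemma shows that long chains can be shortened.

\begin{lemma}\label{lem:short}
Let $\Gamma=[a,b]$ have at least $2N$ nodes, and let $\Gamma^+=[a,b+N]$. Then $\tau_j(\Gamma^+)=\tau_j(\Gamma)+\tau_j(\ZZ)$ and
\[
\kappa_j(\Gamma^+,\cA)\ge\kappa_j(\Gamma,\cA)+\kappa_j(\ZZ,\cA).
\]
The same holds for $\kappa_j^\star$ if the states in $\cA$ are regular.
\end{lemma}
\begin{proof}
The claim for $\tau_j$ is clear. Let $\full\notin\cA$. Whether $x$ is visible depends only on the part of the chain in $[x-N,x+N]$. By Lemma~\ref{lem:trace}, so does whether $x$ is resolved. Hence a node $x\le b-N$ of $\Gamma^+$ behaves as $x$ does in $\Gamma$, and a node $x>b$ behaves as $x-N$ does in $\Gamma$. The $N$ nodes in between behave as in $\ZZ$. This gives equality.

Let $\full\in\cA$, so that $\kappa_j(\ZZ,\cA)=0$. If $a$ and $b$ are odd, all three counts vanish. Otherwise $\full$ yields no piece of $\Gamma$ or $\Gamma^+$, and the first case applies to $\cA\setminus\{\full\}$.
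\end{proof}

Fix a code and a realization of all states and coefficients. Until the last step, entropies refer to this realization. The $K$ input vectors are then independent. On the even nodes $t$ of the window $[-1,nN-1]$, place \emph{mutually independent} vectors $\X_t$, each distributed as the input of node $t\bmod N$. Put $\X_{-2}=\X_{nN}=0$, and define $\Z_r$ on the odd nodes by \eqref{eq:channel}. Write $\V_x$ for $\X_x$ or $\Z_x$, according to the parity of $x$.

For a chain $[a,b]$ in the window, define
\begin{equation}\label{eq:mu}
\mu_{[a,b]}=I\bigl(\V_a;\V_b\,\big|\,\V_x:x\in\Delta(a,b)\bigr)\ge0 .
\end{equation}
Here $\Delta(a,b)$ consists of the odd nodes strictly between $a$ and $b$, all window nodes left of $a$ if $a$ is even, and all window nodes right of $b$ if $b$ is even. For a set of chains, $\mu$ denotes the sum of their weights.

\begin{lemma}\label{lem:weights}
The weights \eqref{eq:mu} have the following properties.
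\begin{enumerate}
\item[(i)] For every node $x$ of the window, $\mu\{\Gamma:x\in\Gamma\}=H(\V_x)$.
\item[(ii)] For every transmitter node $t$ and all sets of states $\cA_-,\cA_0,\cA_+$,
\begin{equation}\label{eq:key}
I(\X_t;\Z_{t-1,\cA_-},\X_{t,\cA_0},\Z_{t+1,\cA_+})\le\mu(\cE).
\end{equation}
Here $\cE$ is the set of chains $\Gamma\ni t$ in which $t$ is visible in $\cA_0$, or in which, for some sign $\sigma$, the node $t+\sigma$ is an end of $\Gamma$ and is visible in $\cA_\sigma$.
\item[(iii)] For every node $x$ other than the ends of the window, and every $\cA$,
\[
H(\V_{x,\cA})\le\mu\{\Gamma\ni x:x\text{ is visible in }\cA\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a transmitter node $t$. List the window nodes $b\ge t$ by going out along the odd nodes and returning along the even nodes:
\[
(b_1,\dots,b_{p'})=(t+1,t+3,\dots,nN-1,\ nN-2,\dots,t+2,t).
\]
List the nodes $a\le t$ in the mirrored order, $(a_1,\dots,a_p)=(t-1,t-3,\dots,-1,\ 0,2,\dots,t)$. Put $\cL_i=(\V_{a_1},\dots,\V_{a_i})$ and $\cR_l=(\V_{b_1},\dots,\V_{b_l})$. Then \eqref{eq:mu} reads $\mu_{[a_i,b_l]}=I(\V_{a_i};\V_{b_l}|\cL_{i-1},\cR_{l-1})$, and the chain rule gives
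\begin{equation}\label{eq:row}
\sum_{l\le l'}\mu_{[a_i,b_l]}=I(\V_{a_i};\cR_{l'}|\cL_{i-1}).
\end{equation}

\emph{Part (i).} Both $\cL_p$ and $\cR_{p'}$ contain $\X_t$, and they are independent given $\X_t$. By \eqref{eq:row}, the chains through $t$ have weight $I(\cL_p;\cR_{p'})=H(\X_t)$.

Now let $r$ be odd. Taking $t=r-1$, the chains which contain $r-1$ and $r$ have weight $I(\cL_p;\cR_{p'-1})$. Since $\cR_{p'-1}$ consists of all variables right of $t$, this equals $H(\Z_r|\X_{r+1})$. Taking $t=r+1$, the chains with left end $r$ have weight $I(\Z_r;\cR_{p'})=I(\Z_r;\X_{r+1})$. The sum is $H(\Z_r)$. At an end of the window, one family is empty and the corresponding term is zero.

\emph{Part (ii).} For a state $s$, let $[a_{i(s)},b_{l(s)}]$ be the part of its segment through $t$ which lies in the window. We use two facts.

(F1) The node $t$ lies in a piece of $[a_i,b_l]$ in state $s$ if and only if $i\le i(s)$ and $l\le l(s)$. To see this, put $b=b_l$ and $\beta=b_{l(s)}$. At the right end of the intersection, (P1) and (P2) hold exactly when $b=\beta$, or $b<\beta$ with $b$ odd, or $b>\beta$ with $\beta$ even. This says $l\le l(s)$. The left end is symmetric.

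(F2) The vector $\X_{t,\{s\}}$ is a function of $\cR_{l(s)}$, and also a function of $\cL_{i(s)}$. Indeed, $\cR_{l(s)}$ contains $\V_\beta$ and all $\Z_r$ with $t<r<\beta$. In state $s$, $\V_\beta$ reveals the input of node $\beta$ if $\beta$ is even, and of node $\beta-1$ if $\beta$ is odd. All links between $t$ and $\beta$ are present, so back substitution yields the input of $t$. The left side is symmetric.

Let $\cA'_\sigma$ be the set of states of $\cA_\sigma$ which contain the link $\{t,t+\sigma\}$. By (F1) and (P2), in terms of the indices $(i,l)$,
\[
\cE=\bigcup_{s\in\cA_0}\{i\le i(s),\,l\le l(s)\}\ \cup\bigcup_{s\in\cA'_+}\{i\le i(s),\,l=1\}\ \cup\bigcup_{s\in\cA'_-}\{i=1,\,l\le l(s)\}.
\]
If $\cE$ is empty, so are $\cA_0$ and $\cA'_\pm$, and both sides of \eqref{eq:key} vanish. Otherwise let $l_i$ be the largest $l$ with $(i,l)\in\cE$, or $0$ if there is none. Then $l_1\ge1$.

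Put $B=(\X_{t,\cA_0},\Z_{t+1,\cA_+})$ and $U=\X_{t,\cA'_-}$. The vector $\Z_{t-1,\cA_-}$ is a function of $U$ and $\X_{t-2}$, and $\X_{t-2}$ is independent of $(\X_t,B)$. Hence the left side of \eqref{eq:key} equals
\begin{align}
I(\X_t;B)+I(U;\Z_{t-1,\cA_-}|B)
&\le I(\cL_p;B)+I(U;\V_{a_1}|B)\notag\\
&=I(\V_{a_1};B,U)+\sum_{i\ge2}I(\V_{a_i};B|\cL_{i-1}).\label{eq:terms}
\end{align}
The $i$th term of \eqref{eq:terms} is at most $I(\V_{a_i};\cR_{l_i}|\cL_{i-1})$, for the following reasons.
\begin{itemize}
\item If $i=1$, then $(B,U)$ is a function of $\cR_{l_1}$, by (F2) and $\cR_1=\Z_{t+1}$.
\item If $i\ge2$ and $l_i\ge1$, then every $s\in\cA_0$ has $i(s)<i$ or $l(s)\le l_i$. So $B$ is a function of $(\cL_{i-1},\cR_{l_i})$.
\item If $l_i=0$, then every $s\in\cA_0\cup\cA'_+$ has $i(s)<i$. So $B$ is a function of $\cL_{i-1}$ and $\X_{t+2}$. Since $\X_{t+2}$ is independent of $\cL_i$, the term is zero.
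\end{itemize}
Summing over $i$ and using \eqref{eq:row} proves \eqref{eq:key}.

\emph{Part (iii).} For a transmitter node, this is (ii) with $\cA_\pm=\emptyset$. For a receiver node $r$, let $\cA'$ be the set of states of $\cA$ which contain the link $\{r-1,r\}$. Then
\[
H(\Z_{r,\cA})=H(\X_{r-1,\cA'})+I(\X_{r+1};\Z_{r,\cA}).
\]
By (ii), the first term is at most the weight of the chains in which $r-1$ is visible in $\cA'$. By (P1), these chains contain $r$ as a visible node. By (ii) with $t=r+1$, the second term is at most the weight of the chains whose left end is $r$ and is visible in $\cA$. The two families are disjoint, which proves (iii).
\end{proof}

We now apply the lemma at Rx\,$j$. Since $\X_{t_j}$ and $\Z_{r_j}$ are independent,
\[
H(\X_{t_j})+H(\Z_{r_j})=H(\X_{t_j},\Y_j)\le H(\Y_{j,\cA})+n-n_\cA+H(W_j|\Y_j),
\]
and $H(\Y_{j,\cA})=I(\X_{t_j};\Y_{j,\cA})+H(\Z_{r_j,\cA})$. Therefore
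\begin{equation}\label{eq:receiver}
\bigl[H(\X_{t_j})-I(\X_{t_j};\Y_{j,\cA})\bigr]+\bigl[H(\Z_{r_j})-H(\Z_{r_j,\cA})\bigr]\le n-n_\cA+H(W_j|\Y_j).
\end{equation}
Call a node of the window \emph{inner} if it is not among the first two or the last two. For inner $r\equiv r_j$, parts (i) and (iii) show that the second bracket is at least the weight of the chains through $r$ in which $r$ is not visible in $\cA$. It remains to treat the first bracket. Let $t\equiv t_j$ be inner.

\emph{The first bracket in Theorem~\ref{th2}.} We have $I(\X_{t_j};\Y_{j,\cA})\le H(\X_{t_j,\cA})$. By (i) and (iii), the bracket is at least the weight of the chains through $t$ in which $t$ is not visible in $\cA$.

\emph{The first bracket in Theorem~\ref{th1}.} The code must work when all nonzero coefficients equal $1$, so we take these coefficients. We show that
\begin{equation}\label{eq:resolved}
I(\X_{t_j};\Y_{j,\cA})\le\mu\{\Gamma\ni t:t\text{ is resolved in }\cA\}.
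\end{equation}
Call a sign $\sigma$ \emph{tied} if $t+3\sigma\equiv r_j$ and every state of $\cA$ with the link $\{t+2\sigma,t+3\sigma\}$ also has the link $\{t+\sigma,t+2\sigma\}$. For tied $\sigma$, let $\cA_\sigma$ be the set of states of $\cA$ with the link $\{t+2\sigma,t+3\sigma\}$. Otherwise let $\cA_\sigma=\emptyset$. As before, $\cA'_\sigma$ consists of the states of $\cA_\sigma$ with the link $\{t,t+\sigma\}$.

In a state of $\cA'_\sigma$, the segment through $t$ reaches $t+3\sigma\equiv r_j$. By regularity it does not contain $t-2\sigma$. In particular, $\cA'_+$ and $\cA'_-$ are disjoint. With $\cA_0=\cA\setminus(\cA'_+\cup\cA'_-)$, we get
\begin{equation}\label{eq:sum}
\Z_{t-1,\cA_-}+\X_{t,\cA_0}+\Z_{t+1,\cA_+}=\X_{t,\cA}+\X_{t-2,\cA_-}+\X_{t+2,\cA_+}.
\end{equation}
The nodes $t-2,t,t+2$ stand for three distinct transmitters, so their vectors have the same joint law as in the network. For tied $\sigma$, the term $\X_{t+2\sigma,\cA_\sigma}$ is exactly the interference which that transmitter causes at Rx\,$j$ during $\cA$. Thus $\Y_{j,\cA}$ is \eqref{eq:sum} plus the independent interference of the remaining transmitters. By data processing and (ii), $I(\X_{t_j};\Y_{j,\cA})\le\mu(\cE)$.

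We check that $t$ is resolved in every $\Gamma\in\cE$. Suppose first that $t+\sigma$ is an end of $\Gamma$ and lies in a piece in a state of $\cA_\sigma$. By (P2) the piece contains $t$, so the state is in $\cA'_\sigma$. The piece then lies within $[t-1,t+1]$ and has trace $\{t\}$.

Suppose next that $t$ lies in a piece in a state $s\in\cA_0$. If its trace is not $\{t\}$, it is $\{t,t+3\sigma\}$ by Lemma~\ref{lem:trace}. The sign $\sigma$ is not tied, since otherwise $s\in\cA'_\sigma$. By Lemma~\ref{lem:trace} again, $\{t+3\sigma\}$ is a trace in $\cA$, so $t$ is resolved. This proves \eqref{eq:resolved}. By (i), the first bracket is at least the weight of the chains through $t$ in which $t$ is not resolved in $\cA$.

\emph{Averaging.} The window has $n$ nodes congruent to $t_j$ and at most $n$ inner nodes congruent to $r_j$. By (i), the chains through any of the four nodes which are not inner have weight at most $n$. Summing over the $j$-nodes and using \eqref{eq:receiver}, we obtain
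\begin{align*}
\frac1{n^2}\sum_\Gamma\mu_\Gamma\,\tau_j(\Gamma)&=\frac{H(\X_{t_j})}n\ge R_j-\frac{H(W_j|\Y_j)}n,\\
\frac1{n^2}\sum_\Gamma\mu_\Gamma\,\kappa_j(\Gamma,\cA)&\le1-\frac{n_\cA}n+\frac{H(W_j|\Y_j)+4}n ,
\end{align*}
with $\kappa_j^\star$ in place of $\kappa_j$ for Theorem~\ref{th1}. The same weights serve for all $j$ and $\cA$. By merging shifted chains and applying Lemma~\ref{lem:short} repeatedly, we move the weights $\mu_\Gamma/n^2$ onto $\cG$ while keeping both relations. The resulting weights are at most $1$, since every chain has a transmitter node and $H(\X_{t_j})\le n$.

Finally, average over the realization. The mean of $n_\cA/n$ is $\lambda_\cA$, and the mean of $H(W_j|\Y_j)/n$ tends to zero by Fano's inequality. A limit point of the averaged weights satisfies \eqref{eq:region}. Together with the achievability, this proves Theorems~\ref{th1} and~\ref{th2}.\hfill$\square$

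\begin{remark}\label{rem}
Theorem~\ref{th1} fails for $q\ge3$ if the ratios may vary arbitrarily. Take the two states of Section~\ref{sec:chains}, where Tx\,2 and Tx\,3 are the nodes $2$ and $4$. Put $P=\X_{2,s}+\X_{4,s}$ and $Q=\X_{2,s'}+\X_{4,s'}$. We condition on the states and omit $o(n)$ terms. With unit coefficients, Rx\,2 and Rx\,3 give
\[
nR_2\le H(\X_{2,s})+H(Q)-H(\X_{4,s'}),\qquad nR_3\le H(P)+H(\X_{4,s'})-H(\X_{2,s}),
\]
so $n(R_2+R_3)\le H(P)+H(Q)$. Rx\,1 must decode under the interference $(P,Q)$ and also under $(P',Q)$, where $P'=\X_{2,s}+\eta\X_{4,s}$ with $\eta\ne0,1$. By submodularity,
\[
2n(1-R_1)\ge H(P,Q)+H(P',Q)\ge H(Q)+H(\X_{2,s},\X_{4,s},Q).
\]
The last entropy is at least $H(\X_{4,s})+nR_2$ and at least $H(\X_{2,s})+nR_3$. It is thus at least $\frac12[H(P)+n(R_2+R_3)]$. Adding the inequality with $s$ and $s'$ exchanged yields $8R_1+5(R_2+R_3)\le8$. This excludes $(\frac12,\frac12,\frac12)$, which is achievable with steady ratios.
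\end{remark}

\section{Conclusion}
For networks whose cross links lie on one cycle, we found the exact capacity region with topological CSIT, steady ratios and regular states, over every finite field. For three users, this extends the sum-capacity on seven states in \cite{GCS2} to the capacity region on 54 states. With uniformly fading direct links and $q\ge3$, every state except the fully connected one is covered, and topological CSIT is as good as perfect CSIT. With uniform fading on all links, known cross coefficients and $q\ge4$, every state is covered. In each case, joint encoding along alignment chains is optimal. The results do not determine the capacity for non-regular states under (M1), for the fully connected state under (M2), or for unknown time-varying ratios.

\end{document}
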